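\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{RPPLNS by Counting Payments:\\ A Short Proof of Fairness and a Corrected Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
``Randomised pay-per-last-$N$-shares'' (RPPLNS) is a mining pool protocol due to Lazos, Marmolejo-Coss\'io, Zhou and Katz. Their main theorem gives the mean and variance of a miner's per-turn reward when all miners are honest and the pool's bag of $N$ shares is full. We obtain both in a few lines from one fact: a share that has just been paid always expects the same number of further payments. The mean agrees with theirs. Their variance formula holds only for $N=2$, and we prove the correct one for every $N$. In the same setting, the argument also gives resistance to pool hopping on any fixed schedule, and a bound on the variance of steady-state income over any number of turns.
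\end{abstract}

\section{Introduction}

A small Bitcoin miner who works alone is paid very rarely. A mining pool smooths this income by dividing each block reward among its members. The division is based on \emph{shares}, which are easier proofs of work, each of which is a block with probability $1/D$. A member would like the pool's rule to have at least these properties:
\begin{enumerate}
\item Fairness: joining the pool leaves expected income unchanged.
\item Variance reduction: joining the pool makes income steadier.
\item Robustness against pool hopping: moving between pools gains nothing.
\end{enumerate}

``Pay-per-last-$N$-shares'' (PPLNS) splits each reward among the $N$ newest shares. Lazos, Marmolejo-Coss\'io, Zhou and Katz \cite{LMZK} introduced a variant, RPPLNS, in which a new share evicts a random one of the $N$ stored shares rather than the oldest. Their main result \cite[Theorem 1]{LMZK} addresses properties 1 and 2. It asserts that the per-turn reward of an honest miner with hash power $\alpha>0$ has mean $\alpha/D$ and variance
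\begin{equation}\label{eq:printed}
\frac{\alpha-\alpha^2}{D^2}+\frac{\alpha}{ND}.
\end{equation}

\paragraph{Our Contributions.}
The variance claim cannot be proved as printed, because it is false unless $N=2$: the term $\alpha(N-2)/(ND^2)$ is missing from \eqref{eq:printed}. We prove the corrected theorem for the same random variable, for all parameter values, and under the assumptions used in \cite{LMZK}, namely honest miners and a full bag.

The original proof works with the lifetime $Z$ of a share. It identifies the law of $Z$, applies Wald's equation, computes the second moment of the reward given $Z$, and averages using a quoted value of $\E(Z^2)$. We need none of these steps. We show that any share in the bag expects $\mu=(N-1)/D$ more payments. This remains true just after each payment, so the total number $L$ of payments satisfies
\[
\E(L^2)=(1+2\mu)\,\E(L).
\]
The variance is therefore read off from the mean. Lemma~\ref{lem:mu} and Theorem~\ref{thm:main} contain the whole proof.

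The remaining results are not needed for it. We recover the pool-hopping theorem of \cite{LMZK} for fixed schedules, with a corrected value for shares held at the start, and the steady-state theorem. We also show that in the honest steady state, a miner who shares the pool with others has lower variance than a solo miner over any fixed number of turns, provided that $N>1$ and $D>2$.

\subsection{Structure of the Paper}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:hop} and~\ref{sec:steady} treat pool hopping and the steady state, and Section~\ref{sec:end} concludes.

\subsection{Related Work}\label{sec:related}
Rosenfeld \cite[Section 3.3]{Ros} analyses PPLNS by counting the blocks that pay a given share, and shows that it resists hopping when difficulty and block reward are constant. Doger and Ulukus \cite{DU} state this resistance for miners of any size who adapt to the past. Sakurai and Shudo \cite{SS} compute the variance of a miner's part of one PPLNS block from the binomial law of the queue.

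For RPPLNS, the only earlier derivation of the variance that we know is the one in \cite{LMZK}. That paper proves fairness a second time, in its Section 3.4, by solving the balance equations of a Markov chain. The value in our Lemma~\ref{lem:mu} also appears there, in the study of block hoarding \cite[Section 4.2.1]{LMZK}, where it is derived from the mean lifetime. It is not used there for the variance.

Our probabilistic tools are classical, and we prove what we use. Obtaining a second moment by restarting a process at the earlier of two events is the idea behind Kac's moment formula; see Fitzsimmons and Pitman \cite{FP}. Waiting until every coordinate has been refreshed, as we do for the steady state, is a standard way to analyse the random walk on the hypercube \cite{LP}. Our contribution is to apply these ideas to RPPLNS.

\section{The Model}\label{sec:model}

\subsection{Pool Basics}
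We use the model of \cite{LMZK}. The pool consists of the miner $m_1$ under study and a miner $m_2$ who stands for all other members. A third miner $m_0$ stands for everyone outside the pool. One share is found in each turn. It belongs to $m_1$, $m_2$ or $m_0$ with probability $\alpha>0$, $\beta$ or $\gamma$ respectively, where $\alpha+\beta+\gamma=1$. It is a block, worth one unit, with probability $1/D$, where $D\ge1$. All miners are \emph{honest}: they report what they find at once.

\subsection{RPPLNS}
The pool keeps a bag with $N\ge 1$ slots. We assume throughout that the bag is full, as it is from the pool's $N$-th share onwards. Each share of $m_1$ or $m_2$ causes a \emph{push}, which has two steps:
\begin{enumerate}
\item The new share takes a uniformly random slot and evicts its occupant.
\item If the new share is a block, every share now in the bag receives a \emph{payment} of $1/N$.
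\end{enumerate}
Shares of $m_0$ have no effect on the pool. All random choices (owners, blocks and slots) are independent.

Fix a turn. The \emph{per-turn reward} $R$ of $m_1$ is the total amount that $m_1$ ever receives for the share found in that turn. It is $0$ if another miner found the share. This is the variable $R_1$ in the proof of \cite[Theorem 1]{LMZK}. The money actually handed to $m_1$ during a turn is a different variable, which we treat in Section~\ref{sec:steady}.

\section{Properties of RPPLNS}

\subsection{Fairness and Variance Reduction}\label{sec:main}

We first compare the payments to a share with its eviction, which happens exactly once.

\begin{lemma}\label{lem:mu}
Suppose that a share is in the full bag of an honest pool that receives infinitely many pushes. Given any history, its expected number of payments from later pushes is $\mu=(N-1)/D$.
\end{lemma}

\begin{proof}
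A push that finds the share in the bag evicts it with probability $1/N$ and pays it with probability $(1-1/N)/D=\mu/N$. So, for every $j$, the $j$-th push from now is $\mu$ times as likely to pay the share as to evict it. The eviction probabilities sum to $1$, since $(1-1/N)^j\to0$. Hence the payment probabilities sum to $\mu$.
\end{proof}

As $\alpha>0$, our pool almost surely receives infinitely many pushes, so the lemma applies.

\begin{theorem}\label{thm:main}
In an RPPLNS pool with honest miners and a full bag, the per-turn reward of a miner with hash power $\alpha$ satisfies
\[
\E(R)=\frac{\alpha}{D},
\qquad
\Var(R)=\frac{\alpha}{ND}\left(1+\frac{2(N-1)}{D}\right)-\frac{\alpha^2}{D^2}.
\]
\end{theorem}

\begin{proof}
Call the fixed turn $0$. Let $P_t$ be the indicator that its share belongs to $m_1$ and is paid in turn $t$, and put $L=\sum_{t\ge0}P_t=NR$. A share of $m_1$ expects $1/D$ payments from its own push and $\mu$ from later ones, so
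\[
\E(L)=\alpha\left(\frac1D+\mu\right)=\frac{\alpha N}{D}.
\]
Since $P_t^2=P_t$, we have
\begin{equation}\label{eq:square}
L^2=\sum_{t}P_t\Bigl(1+2\sum_{u>t}P_u\Bigr).
\end{equation}
If $P_t=1$, the share is in the bag at the end of turn $t$, so by Lemma~\ref{lem:mu} the inner sum has conditional expectation $\mu$. All terms are non-negative, so we may take expectations term by term to get $\E(L^2)=(1+2\mu)\E(L)$. Thus $\E(R)=\alpha/D$ and $\E(R^2)=(1+2\mu)\alpha/(ND)$.
\end{proof}

\paragraph{Comparison with solo mining.}
A solo miner's per-turn reward is a Bernoulli variable with mean $\alpha/D$. The pool keeps this mean and multiplies the second moment by
\begin{equation}\label{eq:rho}
\rho=\frac{1+2\mu}{N}=1-\Bigl(1-\frac1N\Bigr)\Bigl(1-\frac2D\Bigr).
\end{equation}
It therefore lowers the variance of $R$ exactly when $N>1$ and $D>2$. For $N=\Theta(D)$ the variance is $O(1/N^2)$, so the asymptotic conclusion of \cite{LMZK} stands.

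\paragraph{Comparison with the printed formula.}
Our variance minus \eqref{eq:printed} equals $\alpha(N-2)/(ND^2)$. The discrepancy is easy to check at $N=1$. There each block pays only its finder, so the variance is $\alpha/D-\alpha^2/D^2$, while \eqref{eq:printed} is larger by $\alpha/D^2$. It comes from two slips in \cite{LMZK}. The cross terms of a square are counted once rather than twice, and $\E(Z^2-Z)$ is evaluated as $2N^2$ rather than $2N^2-2N$. With both repaired, that calculation agrees with Theorem~\ref{thm:main}.

\paragraph{The full bag.}
The proof in \cite{LMZK} assumes a full bag implicitly, by valuing each payment at $1/N$. The assumption is necessary. For $N=2$, the first share put into an empty bag would take all of its own block reward, and the second push would not evict it. It would earn $\frac1D+\frac1{2D}+\frac{\mu}{2}=\frac2D$ in expectation, twice the fair amount.

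\subsection{Robustness to Pool-hopping}\label{sec:hop}

Here we use the continuous-time model of \cite[Section 3.3]{LMZK}. There are finitely many RPPLNS pools $\mathcal M_i$, with bag sizes $N_i$ and difficulties $D_i$. The members of $\mathcal M_i$ other than $m_1$ have hash power $\beta_i>0$ and mine forever. Hash power $\eta$ spent on $\mathcal M_i$ produces shares as a Poisson process of rate $\eta D_i$.

\begin{theorem}\label{thm:hop}
Suppose that all miners are honest, all bags are full, and $m_1$ owns $A_i$ shares in $\mathcal M_i$ at time $0$. Fix a partition of $[0,T]$ into measurable sets $T_i$, and let $m_1$ mine for $\mathcal M_i$ during $T_i$. Then the expected lifetime reward of $m_1$ from the initial shares and those found in $[0,T]$ is
\[
\sum_i\Bigl(1-\frac1{N_i}\Bigr)\frac{A_i}{D_i}+\alpha T,
\]
whatever the partition.
\end{theorem}

\begin{proof}
Condition on the times and owners of all pushes, which are independent of the blocks and slots. By Lemma~\ref{lem:mu}, a share already in the bag of $\mathcal M_i$ earns $(N_i-1)/(N_iD_i)$ in expectation. A new share earns a further $1/(N_iD_i)$ from its own push, making $1/D_i$. The miner expects $\alpha D_i|T_i|$ new shares in $\mathcal M_i$, and $\sum_i|T_i|=T$.
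\end{proof}

In \cite[Theorem 3]{LMZK} the initial shares are valued at $A_i/D_i$, which treats them as certain to survive the first push. The protocol evicts before it pays, and this accounts for the factor $1-1/N_i$. The conclusion that the schedule is irrelevant is unaffected.

\subsection{Steady State of an Honest Pool}\label{sec:steady}

We return to one pool and discrete turns, and put $q=\alpha/(\alpha+\beta)$. The \emph{pattern} of a run records which turns are pushes, which pushes are blocks, and which slots are chosen. Given the pattern, the pushed shares belong to $m_1$ independently, each with probability $q$. This yields \cite[Theorem 4]{LMZK} without balance equations.

\begin{theorem}\label{thm:steady}
With honest miners and any initial full bag, the number of shares of $m_1$ in the bag converges in distribution to $\mathrm{Bin}(N,q)$. This law, whose mean is $Nq$, is therefore the unique steady state.
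\end{theorem}

\begin{proof}
Given a pattern in which every slot has been chosen by turn $t$, the bag at that turn holds $N$ distinct pushed shares, so the number has law $\mathrm{Bin}(N,q)$. The other patterns have total probability at most $N(1-(\alpha+\beta)/N)^t$, which tends to $0$.
\end{proof}

We may thus start the pool \emph{in the steady state} by giving each initial share to $m_1$ independently with probability $q$. Rewards of different shares are correlated, so the variances in Theorem~\ref{thm:main} cannot simply be added over a period of time. Identity \eqref{eq:square} still gives a bound.

\begin{theorem}\label{thm:window}
Start an honest pool in the steady state. Let $W$ be the money paid to $m_1$ in turns $1,\dots,T$. Let $S$ be the number of blocks that $m_1$ finds in those turns, which is what $m_1$ would earn alone. Then $\E(W)=\E(S)=\alpha T/D$ and
\[
\Var(S)-\Var(W)\ \ge\ \frac{\alpha T}{D}\,(1-q)\Bigl(1-\frac1N\Bigr)\Bigl(1-\frac2D\Bigr).
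\]
\end{theorem}

\begin{proof}
Let $B$ be the number of blocks that the pool finds in these turns, so that $q\,\E(B)=\alpha T/D$. For each share $x$, initial or new, let $L_x$ be its number of payments in these turns. Then $\sum_xL_x=NB$. Apply \eqref{eq:square} to $L_x$, with the sums stopped at turn $T$. The inner sum now has conditional expectation at most $\mu$, so
\[
\E\Bigl(\sum_xL_x^2\Bigr)\le(1+2\mu)N\,\E(B)=\rho N^2\,\E(B).
\]
The pattern determines $B$ and all the $L_x$, and $W$ is the sum of $L_x/N$ over the shares of $m_1$. Given the pattern, $W$ and $S$ therefore have the same mean $qB$, and their variances are $q(1-q)\sum_xL_x^2/N^2$ and $q(1-q)B$ respectively. Hence $\E(W)=\E(S)=q\,\E(B)$, and the law of total variance gives
\[
\Var(S)-\Var(W)\ge q(1-q)(1-\rho)\,\E(B).
\]
Substituting \eqref{eq:rho} finishes the proof.
\end{proof}

The bound is positive when $\beta>0$, $N>1$ and $D>2$. For $T=1$ each $L_x$ is $0$ or $1$, so $\sum_xL_x^2=NB$, and the same proof gives the exact value
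\[
\Var(W)=\frac{\alpha}{D}\Bigl(q+\frac{1-q}{N}\Bigr)-\frac{\alpha^2}{D^2}.
\]
This settles the other possible reading of ``per-turn reward'', as the money received in one turn of the steady state. Fairness holds under that reading too, and $N=1$ is again a counterexample to \eqref{eq:printed}.

\section{Conclusion and Future Work}\label{sec:end}

In an honest RPPLNS pool with a full bag, the number $\mu=(N-1)/D$ accounts for fairness, for the exact per-turn variance, and for resistance to hopping on a fixed schedule. We have not revisited the state counts or the hoarding results of \cite{LMZK}. Lemma~\ref{lem:mu} needs each push to be a block with probability $1/D$ given the past, and a miner who delays reports can break this. It would be interesting to find a substitute for the lemma that explains the experimental findings of \cite{LMZK} on incentive compatibility.

\begin{thebibliography}{9}

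\bibitem{DU}
M.~Doger and S.~Ulukus.
Power adjusting games under block-dependent pool payout schemes.
arXiv:2610.40558, 2026.

\bibitem{FP}
P.~J. Fitzsimmons and J.~Pitman.
Kac's moment formula and the Feynman--Kac formula for additive functionals of a Markov process.
\emph{Stochastic Processes and their Applications}, 79:117--134, 1999.

\bibitem{LMZK}
P.~Lazos, F.~J. Marmolejo-Coss\'io, X.~Zhou and J.~Katz.
RPPLNS: Pay-per-last-N-shares with a randomised twist.
arXiv:2102.07681, 2021. Extended abstract in \emph{AAMAS 2021}. Statements and numbering refer to the arXiv version.

\bibitem{LP}
D.~A. Levin and Y.~Peres.
\emph{Markov Chains and Mixing Times}, second edition.
American Mathematical Society, 2017.

\bibitem{Ros}
M.~Rosenfeld.
Analysis of Bitcoin pooled mining reward systems.
arXiv:1112.4980, 2011.

\bibitem{SS}
A.~Sakurai and K.~Shudo.
FiberPool: Leveraging multiple blockchains for decentralized pooled mining.
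arXiv:2501.15459, 2025.

\end{thebibliography}

\end{document}
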